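# Frugal Judge: The Exact Human Cost of Safe Decision Making in a High-Dimensional Gaussian Residual Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that escalates doubtful cases to a human can learn from the answers, but it must stay safe while it learns. Zhang et al. (2026) pose the problem of doing so with the fewest human queries. We determine this minimum to leading order, with its constant, for a well-specified Gaussian process residual model with a probit link. We assume Gaussian features within each of finitely many scenarios, and a stream whose length is proportional to a growing dimension. The minimum over all adaptive policies is the value of an explicit control problem. It is attained by confidence gates that control risk at every step on every i.i.d. stream, even when the model is wrong. With one scenario and safety required with high probability, the plain safety gate is optimal at all times simultaneously, so active acquisition saves nothing to leading order. This can fail by an unbounded factor with two scenarios, or under marginal safety. For nearly noiseless isotropic halfspaces, letting the dimension $D\to\infty$ and then the risk tolerance $\epsilon\to0$, the minimum over a long enough stream is $(c_*+o(1))\,D\log^{3/2}(1/\epsilon)$ with $c_*\approx1.04$. If only the final model must be safe, $O(D\log(1/\epsilon))$ queries suffice.

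## 1 Introduction

Many deployed AI systems hand their difficult cases to a person. Each answer settles one case and supplies one training label. Human time is scarce, and errors must stay rare throughout deployment, including the early period when the model is poor.

Zhang et al. (2026) formalize this trade-off as minimizing the total number of human queries subject to risk at most $\epsilon$ at each step. Their pipeline, CARE, learns the human–AI residual with a Gaussian process (GP) and escalates through a calibrated confidence gate. A separate acquisition module is meant to buy labels now in order to avoid escalations later. They prove a safety guarantee and assess query savings experimentally. The optimization problem remains open: *how much human attention does every safe policy need, and which policy needs no more?*

The obstacle is the feedback loop. The posterior determines which inputs are escalated, and these inputs determine the next posterior. A lower bound must also cover acquisition rules that depend on the history in arbitrary ways. We resolve the loop in the high-dimensional Gaussian model of Section 1.2. In that model, our contributions are:

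- **The exact minimum** number of queries to leading order, under both marginal and high-probability safety (Theorem 1). The scenarios may share information through non-commuting covariances.
- **Model-agnostic safety at no leading-order cost.** The optimal policies are safe on every i.i.d. stream, train on every label, and replay no counterfactual histories (Proposition 3).
- **An answer on active acquisition.** With one scenario and high-probability safety, it cannot improve on the plain gate (Theorem 4). Neither hypothesis can be dropped (Proposition 5).
- **The price of staying safe.** For nearly noiseless isotropic halfspaces, safety at every step raises the label complexity from $O(D\log(1/\epsilon))$ to order $D\log^{3/2}(1/\epsilon)$ (Theorem 6).

### 1.1 Related work

**Safe escalation.** Jung et al. (2025) and Yu et al. (2026) calibrate escalation thresholds for fixed models. Gangrade et al. (2021) trade mistakes against abstentions online. The closest efficiency result is by Baharav et al. (2025), who control the cumulative error rate in a logistic model. For isotropic inputs they use $\tilde O(D\sqrt T)$ more tests than an oracle. That bound is vacuous when $T$ is proportional to $D$, which is the regime studied here.

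**Active learning in high dimensions.** Isotropic Gaussian halfspaces can be learned with $O(D\log(1/\epsilon))$ labels (Freund et al., 1997; Balcan and Long, 2013). Zhang and Chaudhuri (2014) select queries by minimizing abstention under an error constraint, as our gate does. Seung et al. (1992) predict the learning curve of query by committee with the replica method, and Cui and Lu (2026) analyze two-stage selection rigorously. Cui et al. (2026) numerically optimize margin schedules for an online gradient learner with priced mistakes, and find that looking ahead helps there. We optimize over all learners and all policies under a risk constraint.

**Information-theoretic asymptotics.** Barbier et al. (2019) establish Bayes-optimal learning curves for non-adaptive designs. Our analysis borrows the measurement-by-measurement accounting of Reeves and Pfister (2016) and the Hamilton–Jacobi viewpoint of Mourrat (2021). It also uses concentration from log-concavity (Barbier et al., 2022) and Gaussian projections (Diaconis and Freedman, 1984).

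### 1.2 Problem setup

**Model.** Inputs $X_t=(\kappa_t,B_t,\xi_t,U_t)$ are i.i.d. The scenario $\kappa\in[K]$ equals $k$ with probability $\pi_k>0$. Given $\kappa=k$, the feature vector is $\xi\sim N(0,C_k)$ in $\mathbb R^D$. The black-box AI score $B\in\mathbb R$ may depend on $\xi$ in any way. The independent uniform variable $U\in[0,1]$ is available for randomization. Human labels follow
$$P(Y=1\mid X,\theta)=\Phi(B+\theta\cdot\xi),\qquad \theta\sim N(0,I_D),$$
where $\theta$ is drawn once, independently of the inputs. Thus the residual $\theta\cdot\xi$ is a GP. We write $\Phi,\varphi$ for the standard normal distribution function and density, and $Z$ for an independent standard normal variable.

**Scaling.** An effective dimension $d$ tends to infinity, and the horizon is $T=\lfloor\alpha d\rfloor$. We fix $K,\pi,\alpha,\epsilon$ and the law of $B$ in each scenario. We assume that $C_k\preceq I/d$, that $\operatorname{tr}C_k=V_k$ is fixed, and that
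$$S^d_k(r):=\operatorname{tr}\Big[C_k\Big(I+d\sum_l r_lC_l\Big)^{-1}\Big]\longrightarrow S_k(r)\qquad(r\in\mathbb R_+^K),$$
with $S_k$ strictly decreasing in $r_k$. For example, $K=1$ and $C=I_D/d$ give $V=D/d$ and $S(r)=V/(1+r)$.

**Policies.** The history $\mathcal F_t$ contains a random seed, the inputs up to time $t$, and the queried labels. From $\mathcal F_{t-1}$ and $X_t$, a policy either escalates ($A_t=1$ and $\hat Y_t=Y_t$) or predicts $\hat Y_t$ without feedback ($A_t=0$). It may know the model, except for $\theta$. Its cost is $N_t=\sum_{s\le t}A_s$.

**Safety.** Let $R_t$ be the error probability at time $t$ given $\mathcal F_{t-1}$ and the true data distribution. In the model, $R_t=P(\hat Y_t\ne Y_t\mid\mathcal F_{t-1},\theta)$. A sequence of policies is

- *marginally safe* if $\mathbb ER_t\le\epsilon$ for all $t\le T$, as in Zhang et al. (2026);
- *strongly safe* if $P(\max_{t\le T}R_t\le\epsilon)\to1$.

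Inequalities between vectors are coordinatewise.

## 2 Frugal Judge: The exact cost of safety

A margin $x$ with residual variance $w$ gives the label probability $p_w(x)=\Phi(x/\sqrt{1+w})$. Its Fisher information is
$$j_w(x)=\frac{p_w'(x)^2}{p_w(x)p_w(-x)}=\frac{j(x/\sqrt{1+w})}{1+w},\qquad j(z)=\frac{\varphi(z)^2}{\Phi(z)\Phi(-z)}.$$
Suppose a label was requested at margin $x$ when the variance was $u$, and the variance has since fallen to $w$. We define its *hindsight information* as
$$J(x,u,w)=\mathbb E\,j_w(x+\sqrt{u-w}\,Z).$$
For $w>u$ we put $J(x,u,w)=J(x,u,u)$.

Let $M_k(u)=B+\sqrt{V_k-u}\,Z$, with $B$ drawn from scenario $k$. The *$q$-band* is the event of probability $q$ on which $|M_k(u)|$ is smallest, with ties broken at random. Escalating it yields the information and risk
$$Q_k(u,q,w)=\mathbb E[J(M_k(u),u,w);\ \text{band}],\qquad \rho_k(u,q)=\mathbb E[p_u(-|M_k(u)|);\ \text{not band}].$$

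A **plan** consists of measurable query rates $q:[0,\alpha]\to[0,1]^K$ and continuous nonincreasing variances $v:[0,\alpha]\to\prod_k[0,V_k]$ such that
$$v(\tau)\ge S(\Lambda(\tau)),\qquad \Lambda_k(\tau)=\pi_k\int_0^\tau Q_k\big(v_k(s),q_k(s),v_k(\tau)\big)\,ds.\tag{1}$$
Its cost and risk are
$$n(\tau)=\int_0^\tau\sum_k\pi_kq_k(s)\,ds,\qquad e(\tau)=\sum_k\pi_k\rho_k(v_k(\tau),q_k(\tau)).$$
Call a plan *safe* if $e\le\epsilon$ almost everywhere. Let $n_{\rm str}$ be the infimum of $n(\alpha)$ over safe plans. Let $n_{\rm mar}$ be the infimum of $\mathbb E\,n(\alpha)$ over random plans with $\mathbb E\,e(\tau)\le\epsilon$ almost everywhere.

**Theorem 1 (Exact query complexity).** *Assume the model of Section 1.2.*

1. *Strongly safe policies satisfy $N_T/d\ge n_{\rm str}-o_P(1)$. Marginally safe policies satisfy $\liminf\mathbb EN_T/d\ge n_{\rm mar}$. These bounds require safety only under the model.*
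2. *There are policies that are strongly and marginally safe on every i.i.d. stream and have $\mathbb EN_T/d\to n_{\rm str}$ under the model. There are policies that are marginally safe on every i.i.d. stream and have $\mathbb EN_T/d\to n_{\rm mar}$ under the model.*

The proof is in Appendix C. Apart from $o(d)$ audits, the optimal policies use only a confidence threshold for each scenario and time. No richer acquisition rule improves the leading term.

## 3 Hindsight Fisher: What an escalated label is worth

The main tool for Theorem 1 describes the posterior under arbitrary escalation. Put
$$m_t=\mathbb E[\theta\mid\mathcal F_t],\qquad v_{t,k}=\operatorname{tr}\big(C_k\operatorname{Cov}(\theta\mid\mathcal F_t)\big),\qquad M_t=B_t+m_{t-1}\cdot\xi_t,$$
and add up the hindsight information of the queried labels:
$$\Lambda_{t,k}(w)=\frac1d\sum_{s\le t}A_s\mathbf 1\{\kappa_s=k\}\,J(M_s,v_{s-1,k},w_k).$$

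**Theorem 2 (Closed-loop learning curve).** *In the model of Section 1.2, the equation $w=S^d(\Lambda_t(w))$ has a unique solution $\hat v_t$. Uniformly over policies, $\max_{t\le T}|v_t-\hat v_t|\to0$ in probability.*

Selection therefore affects the posterior variances only through the scenario and margin of each query. Appendix B proves this by tracking the information that a hidden Gaussian observation would add to the posterior.

## 4 Audited Gates: Model-agnostic safety at negligible cost

Divide the stream into blocks of $\lceil d^{3/4}\rceil$ rounds and set $\gamma=d^{-1/8}$. Each block is assigned acquisition rates $\bar q\in[0,1]^K$ and a tolerance $\bar\epsilon$ in advance. We keep the separation between acquisition and safety escalation introduced in CARE.

**Checkpoint.** Compute the posterior mean $m^\circ$ and variances $v^\circ$ from all labels so far. Set $\tilde M=B+m^\circ\cdot\xi+U/d$. The prediction is $\mathbf 1\{\tilde M>0\}$, and its confidence is $c=|\tilde M|/\sqrt{1+v^\circ_\kappa}$. The term $U/d$ removes ties.

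**Acquisition.** Let $b_k$ be the $\bar q_k$-quantile of $c$ in scenario $k$ under the model's input law. Take $b_k=0$ if $\bar q_k=0$, and $b_k=\infty$ if $\bar q_k=1$.

**Audit.** Escalate the first $\lceil\sqrt d\rceil$ inputs. Choose the smallest $\lambda\ge0$ such that at most a fraction $\bar\epsilon-2\gamma$ of them are mispredicted and have $c>\max(b_\kappa,\lambda)$. If $\bar\epsilon<2\gamma$, set $\lambda=\infty$.

**Deployment.** For the rest of the block, escalate exactly when $c\le\max(b_\kappa,\lambda)$.

The **plain gate** is the case $\bar q=0$, $\bar\epsilon=\epsilon$. It escalates only what safety requires.

**Proposition 3 (Risk control).** *On every i.i.d. stream and for every $d\ge1$, $P(\hat Y_t\ne Y_t)$ is at most the tolerance of the block containing $t$. With probability at least $1-2(\alpha d^{1/4}+1)e^{-2d^{1/4}}$, the same bound holds for all the $R_t$ simultaneously.*

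## 5 Lazy Max: When active acquisition cannot help

Let $K=1$ and drop the scenario index. The least safe query rate, and the information per query at that rate, are
$$q_\epsilon(u)=\min\{q:\rho(u,q)\le\epsilon\},\qquad \ell(u,w)=\frac{Q(u,q_\epsilon(u),w)}{q_\epsilon(u)}\quad\text{if }q_\epsilon(u)>0.$$

**Theorem 4 (Optimality of the plain gate).** *Assume the model of Section 1.2 with $K=1$. There is a deterministic function $n^\circ$ such that, uniformly in $t\le T$:*

- *the plain gate has $N_t/d=n^\circ(t/d)+o_P(1)$;*
- *every strongly safe policy has $N_t/d\ge n^\circ(t/d)-o_P(1)$.*

*Along any limiting variance path $v$ of the gate, $(n^\circ)'=q_\epsilon(v)$. While $q_\epsilon(v)>0$, we also have $n^\circ=\nu(v)$, where $\nu$ is the unique locally bounded solution of*
$$\ell(w,w)\,\nu(w)=S^{-1}(w)-\int_w^V\nu(u)\,d_u\ell(u,w).\tag{2}$$

The gate already queries the most informative inputs, so extra queries lower the information per query. It therefore reaches each level of accuracy with the fewest labels, and at that level it spends labels at the lowest safe rate. It needs no knowledge of the horizon.

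**Proposition 5 (Both hypotheses are needed).**

1. *There is an instance with $K=2$ and a constant $a>0$ such that, for all $\alpha$, $n_{\rm str}\le1$ while the plain gate has $N_T/d\ge a\alpha-o_P(1)$.*
2. *The ratio $n_{\rm str}/n_{\rm mar}$ is unbounded over instances with $K=1$.*

In the first example, the gate keeps escalating irreducible noise and ignores a learnable scenario. In the second, marginal safety allows a lottery in which a few deployments learn and the others stay slightly above the tolerance.

## 6 Three Halves: The price of staying safe while learning

**Theorem 6 (Safe label complexity of halfspaces).** *Let $K=1$, $B=0$ and $C=I_D/d$, so that $V=D/d$. Having taken $d\to\infty$, let $\epsilon\to0$ with $\epsilon^2V\to\infty$ and $\alpha\ge2V/\epsilon$. Then both $n_{\rm str}/V$ and $n_{\rm mar}/V$ equal*
$$(c_*+o(1))\log^{3/2}\frac1\epsilon,\qquad c_*=\frac{4\sqrt2}{3\int_{\mathbb R} j}\approx1.04 .$$
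*Without the safety constraint, a plan of cost $O(V\log(1/\epsilon))$ reaches a model with error at most $\epsilon$.*

Multiplying the costs by $d$ gives the query counts in the abstract. The condition $\epsilon^2V\to\infty$ says that label noise is small compared with the tolerance.

The exponent has a simple source. Halving the error takes $\Theta(D)$ labels from a band of a few posterior standard deviations. While the error is $e$, safety forces the band to be wider by a factor of order $\sqrt{\log(e/\epsilon)}$, and the additional labels carry almost no information. Summing over the halvings gives the power $3/2$. The proof is in Appendix E.

## 7 Conclusion

In the high-dimensional Gaussian residual model, the minimal human cost of safe deployment has an exact leading term, and audited confidence gates attain it. Their safety holds on all i.i.d. streams. The efficiency results assume a correct prior, Gaussian features within scenarios, and exact posterior computation. We have not analyzed approximate inference or non-Gaussian features.

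## A Preliminaries

Write $\bar V=\max_kV_k$ and $\|x\|_k^2=x^\top C_kx$, and let $h$ be the binary entropy in nats. In Appendices A–D, asymptotic estimates are uniform in $t\le T$ and in the policy. The symbol $\approx$ means that the difference tends to zero in $L^1$.

We use three published facts.

- **Poincaré inequality** (Brascamp and Lieb, 1976). A density $e^{-f}$ with $\nabla^2f\succeq I$ satisfies $\operatorname{Var}g\le\mathbb E|\nabla g|^2$. In particular, its covariance is at most $I$.
- **Gaussian channel derivatives** (Payaró and Palomar, 2009). Let $W=\Gamma^{1/2}\theta+\zeta$, where $\zeta$ is independent standard Gaussian noise and $\theta$ has finite moments. Put $\Sigma=\operatorname{Cov}(\theta\mid W)$. The derivatives of $I(\theta;W)$ and $\mathbb E\Sigma$ in a direction $\Gamma'$ are $\frac12\mathbb E\operatorname{tr}(\Gamma'\Sigma)$ and $-\mathbb E[\Sigma\Gamma'\Sigma]$.
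- **DKW inequality** (Massart, 1990). An empirical distribution function based on $m$ samples has uniform error above $\gamma$ with probability at most $2e^{-2m\gamma^2}$.

Every posterior below satisfies the Poincaré inequality. Indeed, selection contributes no factor depending on $\theta$, and the probit and Gaussian likelihoods are log-concave.

**Lemma A1 (Scalar properties).**

(a) *$0<J\le1$. The function $J$ is Lipschitz, even in $x$, and nonincreasing in $|x|$.*

(b) *$J$ is nonincreasing in $w$, and $(1+w)J$ is nondecreasing in $w$. The same holds for $Q_k$.*

(c) *For $w\le u$,*
$$h(p_u(x))-\mathbb E\,h\big(p_w(x+\sqrt{u-w}\,Z)\big)=\tfrac12\int_w^uJ(x,u,y)\,dy.$$

(d) *$Q_k$ is continuous, concave and nondecreasing in $q$, and nonincreasing in $u$. The function $\rho_k$ is continuous, convex and strictly decreasing in $q$, and nondecreasing in $u$.*

*Proof.* (a) The function $a=-(\log\Phi)''$ lies in $[0,1)$, because $\Phi$ is log-concave and $1-a(z)=\operatorname{Var}(Z\mid Z\le z)$. Hence $(\log j)''(z)=-2+a(z)+a(-z)<0$. So $j$ is even and log-concave, with maximum $2/\pi$. Gaussian convolution preserves evenness and log-concavity. The Lipschitz property follows from the heat equation and the rapid decay of $j$ and its derivatives.

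(b) Let $P=p_w(\pm x)$ and $\mathcal D=\partial_w-\frac12\partial_x^2$. Then $\mathcal DP=0$, and direct differentiation gives $\mathcal D(P'^2/P)=-P\,[(\log P)'']^2$. Moreover,
$$0\le-(\log P)''\le\frac1{1+w},\qquad j_w=\sum_\pm\frac{P'^2}{P}=-\sum_\pm P\,(\log P)''.$$
Since $\partial_wJ=\mathbb E(\mathcal Dj_w)(x+\sqrt{u-w}Z)$ for $w<u$, we get $0\le-\partial_wJ\le J/(1+w)$. The range $w\ge u$ is immediate. The band does not depend on $w$, so $Q_k$ inherits both properties.

(c) Integrate the identity $\mathcal D(h\circ p_w)=j_w/2$.

(d) By (a), the band maximizes information and minimizes risk among all randomized selections of mass $q$. This gives the statements about $q$. Coupling through the same $(B,Z)$ gives continuity.

For $u'\le u$, write $M_k(u')=M_k(u)+\sqrt{u-u'}Z'$. Given $M_k(u)$, the mean of $p_{u'}(M_k(u'))$ is $p_u(M_k(u))$. For $w\le u'$, the conditional mean of $J(M_k(u'),u',w)$ is $J(M_k(u),u,w)$. Thus the band for $u$, used at $u'$, has the same information. By concavity of $\min(p,1-p)$, it has no larger risk. For $w>u'$, use $Q_k(u',q,w)=Q_k(u',q,u')\ge Q_k(u,q,u')\ge Q_k(u,q,w)$. ∎

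Call $\Lambda(w)=(\Lambda_k(w_k))_k$ *admissible* if each $\Lambda_k$ is nonnegative and has the two monotonicity properties in (b).

**Lemma A2 (Fixed points).** *For admissible $\Lambda$ and $r\ge0$, the map $f(w)=S(r+\Lambda(w))$ preserves order and has a unique fixed point $w^*$ in $\prod_k[0,V_k]$. This point is nonincreasing and $O(1)$-Lipschitz in $r$. If $w\ge f(w)$ then $w\ge w^*$, and if $w\le f(w)$ then $w\le w^*$. The same holds for $S^d$.*

*Proof.* From its definition, $S^d$ is nonincreasing, has partial derivatives bounded by $\bar V$, and satisfies $S^d(r/c)\le cS^d(r)$ for $c\ge1$. Hence $S^d\to S$ locally uniformly, and $S$ has the same monotonicity, Lipschitz and scaling properties. In particular, $f$ preserves order.

Use the metric $\max_k|\log\frac{1+w_k}{1+w'_k}|$, and suppose that $w,w'$ are at distance $\delta$. Admissibility gives $r+\Lambda(w')\ge e^{-\delta}(r+\Lambda(w))$, so $f(w')\le e^\delta f(w)$. By symmetry, the images are at distance at most
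$$\log\Big(1+\tfrac{\bar V}{1+\bar V}(e^\delta-1)\Big).$$
This function is convex, vanishes at zero, and is less than $\delta$ for $\delta>0$. Since $\delta\le\log(1+\bar V)$, the map $f$ is a contraction with a constant depending only on $\bar V$. All claims follow by iterating $f$. ∎

**Lemma A3 (Gaussian projections).** *Let $\Delta$ be a centered random vector with Poincaré constant $O(1)$, independent of $\xi\sim N(0,C_k)$. Put $u=\mathbb E\|\Delta\|_k^2$. Then $\operatorname{Var}\|\Delta\|_k^2=O(1/d)$ and*
$$\mathbb E_\xi\big|\mathbb E_\Delta e^{iy\Delta\cdot\xi}-e^{-y^2u/2}\big|=O(|y|d^{-1/4}).$$
*For $g=\Phi$ or $g=h\circ p_w$ with $w\le\bar V$,*
$$\mathbb E_\xi\sup_x\big|\mathbb E_\Delta g(x+\Delta\cdot\xi)-\mathbb Eg(x+\sqrt uZ)\big|=O(d^{-1/4}).$$

*Proof.* We have $u=O(1)$ and $|C_k\Delta|^2\le\|\Delta\|_k^2/d$, so the Poincaré inequality gives the variance bound. It also applies to $\Delta-\Delta'$, where $\Delta'$ is an independent copy. The mean square of the difference of characteristic functions is
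$$\mathbb Ee^{-y^2\|\Delta-\Delta'\|_k^2/2}-2e^{-y^2u/2}\,\mathbb Ee^{-y^2\|\Delta\|_k^2/2}+e^{-y^2u}=O(y^2d^{-1/2}).$$
For the last claim, Fourier inversion bounds the supremum by the integral of $|\widehat{g'}(y)|/|y|$ against the absolute difference of characteristic functions. The norms $\|\widehat{g'}\|_1$ are bounded. ∎

## B Extended analysis of learning

We prove Theorem 2. The function $\Lambda_t$ is admissible, so Lemma A2 gives existence and uniqueness of $\hat v_t$.

### Step 1. A hidden observation

For $r\in[0,1+\alpha]^K$, let $\Gamma=d\sum_kr_kC_k$ and $W=\Gamma^{1/2}\theta+\zeta$. The policy never sees $W$. Let $\Psi_t(r)$ be $2/d$ times the mutual information of $\theta$ and $W$ under the posterior given $\mathcal F_t$. The channel identities give
$$\partial_k\Psi_t(r)=\mathbb E\big[\operatorname{tr}(C_k\operatorname{Cov}(\theta\mid\mathcal F_t,W))\mid\mathcal F_t\big]=:v_{t,k}(r),\qquad|\partial_l\partial_k\Psi_t|\le\bar V.$$
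In particular, $\nabla\Psi_t(0)=v_t$ and $\nabla\Psi_0=S^d$.

Put $L_t=\log\frac{p(W\mid\theta)}{p(W\mid\mathcal F_t)}$, so that $\Psi_t(r)=\frac2d\mathbb E[L_t\mid\mathcal F_t]$. Diagonalizing $\Gamma$ gives $\operatorname{Var}L_0=\operatorname{tr}(\Gamma(I+\Gamma)^{-1})=O(d)$.

Let $P_s=P(Y_s=1\mid\mathcal F_{s-1},X_s)$, and define $P_s^W$ by also conditioning on $W$. By Bayes' rule, $L_{s-1}-L_s$ is $A_s$ times the log-likelihood ratio of $Y_s$ under $P_s^W$ and $P_s$. Center each log-likelihood in its own filtration. This produces two martingales whose increments have bounded variance, so
$$L_t=\mathbb EL_0-\sum_{s\le t}A_s\big[h(P_s)-h(P_s^W)\big]+\mathcal E_t,\qquad\mathbb E\max_t|\mathcal E_t|=O(\sqrt d).\tag{3}$$

### Step 2. The effect of one query

Fix $s$ and condition on $\mathcal F_{s-1}$. Abbreviate $u=v_{s-1}$ and $w=v_{s-1}(r)$. Let $\Delta=\mathbb E[\theta\mid\mathcal F_{s-1},W]-m_{s-1}$, and let $v^W$ be the vector of posterior variances given $\mathcal F_{s-1}$ and $W$.

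The Jacobian of $\Delta$ in $W$ is $\operatorname{Cov}(\theta\mid\mathcal F_{s-1},W)\Gamma^{1/2}$, and $\|\Gamma\|=O(1)$. So $\Delta$ is an $O(1)$-Lipschitz function of $(\theta,\zeta)$ and has Poincaré constant $O(1)$. It is centered, with $\mathbb E\|\Delta\|_k^2=u_k-w_k$. Also,
$$v_k^W=\mathbb E\big[\|\theta-m_{s-1}\|_k^2\mid\mathcal F_{s-1},W\big]-\|\Delta\|_k^2.$$
Both terms have variance $O(1/d)$ by Lemma A3, so $v^W\approx w$. Applying Lemma A3 with $g=\Phi$ to the two posteriors now gives
$$P_s\approx p_{u_\kappa}(M_s),\qquad P_s^W\approx p_{w_\kappa}(M_s+\Delta\cdot\xi_s),\qquad\text{where }\kappa=\kappa_s.\tag{4}$$
The supremum over $x$ in that lemma is what allows $B$ to depend on $\xi$.

With $g_k=h\circ p_{w_k}$, consider the bounded variable
$$G_s=A_s\Big[g_\kappa(M_s+\Delta\cdot\xi_s)-\mathbb E_Z\,g_\kappa(M_s+\sqrt{u_\kappa-w_\kappa}\,Z)\Big].$$
Its mean given $(\mathcal F_{s-1},W)$ is an $O(d^{-1/2})$-Lipschitz function of $\Delta$, because $\mathbb E|x\cdot\xi|\le|x|/\sqrt d$. Given $\mathcal F_{s-1}$, this function has variance $O(1/d)$ by the Poincaré inequality. It has mean $O(d^{-1/4})$ by Lemma A3, since $A_s$ is determined by $(\mathcal F_{s-1},X_s)$. Subtracting these conditional means leaves a martingale. Hence $\mathbb E\max_t|\sum_{s\le t}G_s|=o(d)$.

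Define
$$H_s(w)=-\frac{A_s}d\int_{w_{\kappa_s}}^{v_{s-1,\kappa_s}}J(M_s,v_{s-1,\kappa_s},y)\,dy,$$
so that $\nabla H_s=\Lambda_s-\Lambda_{s-1}$. Let $\tilde\Psi_t(r)=\Psi_0(r)+\sum_{s\le t}H_s(\nabla\Psi_{s-1}(r))$. Combining (3), (4), the bound on $G_s$ and Lemma A1(c) gives
$$\mathbb E\max_t|2L_t/d-\tilde\Psi_t(r)|\to0.$$
The variable $\tilde\Psi_t(r)$ is $\mathcal F_t$-measurable. Conditioning on $\mathcal F_t$ and applying Doob's maximal inequality therefore yields
$$\Psi_t(r)=\Psi_0(r)+\sum_{s\le t}H_s(\nabla\Psi_{s-1}(r))+o_P(1)\tag{5}$$
uniformly in $t$. Both $\Psi_t$ and $\tilde\Psi_t$ are $O(1)$-Lipschitz in $r$, so a finite net makes (5) uniform in $r$.

### Step 3. An explicit solution

Let $\hat w_t(r)$ solve $w=S^d(r+\Lambda_t(w))$. With $w=\hat w_t(r)$, set
$$\hat\Psi_t(r)=\Psi_0(r+\Lambda_t(w))+\sum_{s\le t}H_s(w)-w\cdot\Lambda_t(w),$$
where $\Psi_0(r)=d^{-1}\log\det(I+\Gamma)$ is defined for all $r\ge0$. Differentiating along line segments and using the fixed-point equation gives $\nabla\hat\Psi_t=\hat w_t$. This gradient is $O(1)$-Lipschitz by Lemma A2.

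Put $r'=r+\nabla H_t(w)$. Then $r'\ge r$, $|r'-r|\le1/d$, and $w=\hat w_{t-1}(r')$. Consequently,
$$\hat\Psi_t(r)=\hat\Psi_{t-1}(r')+H_t(w)-w\cdot(r'-r)=\hat\Psi_{t-1}(r)+H_t(\nabla\hat\Psi_{t-1}(r))+O(d^{-2}).$$
So $\hat\Psi$ also satisfies (5), and $\hat\Psi_0=\Psi_0$. The identity $w=\hat w_{t-1}(r')$ further shows that $\hat v_t=\hat w_t(0)$ is nonincreasing in $t$, with increments $O(1/d)$.

### Step 4. Comparison

We use an elementary interpolation bound. On a box with sides at least one, a function bounded by $a=O(1)$ with an $O(1)$-Lipschitz gradient has gradient $O(\sqrt a)$. This follows from one-sided differences with step of order $\sqrt a$.

Fix $\delta\in(0,1)$ and let $t'<t\le t'+\delta d$. By (5), both $\Psi$ and $\hat\Psi$ change by $O(\delta)+o_P(1)$ during this window. Their gradients thus change by $O(\sqrt\delta)+o_P(1)$. For $F_t=\Psi_t-\hat\Psi_t$, equation (5) gives
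$$F_t(r)=F_{t'}(r)+b\cdot\nabla F_{t'}(r)+O(\delta^{3/2})+o_P(1)=F_{t'}(r+b)+O(\delta^{3/2})+o_P(1).$$
Here $b$ is the average of $\Lambda_t-\Lambda_{t'}$ on the segment from $\nabla\hat\Psi_{t'}(r)$ to $\nabla\Psi_{t'}(r)$. Hence $b\ge0$ and $|b|_1\le(t-t')/d$.

Start from $r\in[0,1]^K$ and iterate back to time zero. The argument stays in $[0,1+\alpha]^K$, and $F_0=0$. Thus $|F_t|\le O(\sqrt\delta)+o_P(1)$ on $[0,1]^K$, uniformly in $t$. Since $\delta$ is arbitrary, the interpolation bound gives $v_t-\hat v_t=\nabla F_t(0)=o_P(1)$ uniformly in $t$. ∎

## C Extended analysis of safety and cost

We prove Theorem 1 and Proposition 3. Write $q_{t,k}=P(A_t=1\mid\mathcal F_{t-1},\kappa_t=k)$ and $\bar R_t=\mathbb E[R_t\mid\mathcal F_{t-1}]$.

### Step 1. The law of the margin

Fix a scenario $k$ and a frequency $y$. The function $\chi(\theta)=\mathbb E[e^{iy(B+\theta\cdot\xi)}\mid\theta,\kappa=k]$ is $|y|d^{-1/2}$-Lipschitz, so it concentrates around its prior mean. Since $\operatorname{Var}(|\xi|^2\mid\kappa=k)\le2V_k/d$,
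$$\chi(\theta)\approx e^{-y^2V_k/2}\,\mathbb E[e^{iyB}\mid\kappa=k].$$
Lemma A3 also gives
$$\mathbb E[\chi(\theta)\mid\mathcal F_{t-1}]\approx e^{-y^2v_{t-1,k}/2}\,\mathbb E[e^{iyM_t}\mid\mathcal F_{t-1},\kappa_t=k].$$
Both estimates are locally uniform in $y$, and the laws of $M_k(u)$, $0\le u\le V_k$, form a compact family. By Lévy's continuity theorem, the conditional law of $M_t$ in scenario $k$ is within $o_P(1)$ of the law of $M_k(v_{t-1,k})$ in bounded-Lipschitz distance.

For bounded Lipschitz $\psi$, the largest value of $\mathbb E[A\psi(M)]$ subject to $\mathbb EA=q$ is $\inf_c\{cq+\mathbb E(\psi(M)-c)_+\}$. This value is Lipschitz in the law of $M$. Together with (4), we obtain
$$\mathbb E[A_tJ(M_t,v_{t-1,k},w)\mid\mathcal F_{t-1},\kappa_t=k]\le Q_k(v_{t-1,k},q_{t,k},w)+o(1),\tag{6}$$
$$\bar R_t\ge\sum_k\pi_k\rho_k(v_{t-1,k},q_{t,k})-o(1).\tag{7}$$
The errors vanish in $L^1$, uniformly in $w$.

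### Step 2. Every policy follows a plan

Consider the following processes in $\tau$:
$$v_{\lfloor\tau d\rfloor},\qquad \frac1d\sum_{t\le\tau d}q_t,\qquad\frac1d\sum_{t\le\tau d}\bar R_t.$$
By Appendix B, they are uniformly close in probability to $O(1)$-Lipschitz paths. So every subsequence has a further subsequence converging in law to Lipschitz paths $v$, $\int_0^\tau q$ and $\int_0^\tau\bar R$, with $v$ nonincreasing. By Skorokhod representation, we may treat this convergence as almost sure.

The sums $N_t/d$ and $\Lambda_t(w)$ differ from their predictable parts by $o_P(1)$. This holds uniformly in $t$ by Doob's inequality, and uniformly in $w$ by Lipschitz continuity. In particular, $N_{\lfloor\tau d\rfloor}/d\to n(\tau)$.

Sum (6) and (7) over short intervals of rescaled time, on which $v$ is nearly constant. Concavity of $Q_k$ and convexity of $\rho_k$ let us replace $q_t$ by its average on each interval. Let $d\to\infty$ and then shrink the intervals. By Theorem 2 and Lebesgue differentiation, $(q,v)$ satisfies (1), and $e\le\bar R$ almost everywhere.

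Strong safety gives $\mathbb E(\bar R_t-\epsilon)_+\le\mathbb E(R_t-\epsilon)_+\to0$, so the limiting plan is almost surely safe. Marginal safety gives $\mathbb E\,e(\tau)\le\mathbb E\bar R(\tau)\le\epsilon$ almost everywhere. This proves part 1 of Theorem 1.

### Step 3. The audit is safe and tight

Condition on the history before a block. Apply the DKW inequality to the variable that equals $c$ when the prediction is wrong and $c>b_\kappa$, and equals $-1$ otherwise. Except with probability $2e^{-2d^{1/4}}$, the empirical and true risks differ by at most $\gamma$ for all $\lambda$.

If $\bar\epsilon\ge2\gamma$, then $R_t\le\bar\epsilon-\gamma$ on this event. Otherwise $R_t=0$. The inequality $2e^{-2d^{1/4}}\le\gamma$ gives the marginal bound, and a union bound over blocks gives the simultaneous one. This proves Proposition 3.

Confidences are almost surely distinct. So, on the same event and outside audits, minimality of $\lambda$ shows that $\lambda>0$ implies $R_t\ge\bar\epsilon-3\gamma-d^{-1/2}$.

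Now assume the model. Theorem 2 gives $\mathbb E\|m_{t-1}-m^\circ\|_k^2=\mathbb E(v^\circ_k-v_{t-1,k})\to0$, so $\tilde M_t\approx M_t$. The policy escalates a band of $|\tilde M_t|$ in each scenario. Outside the $o(d)$ audits, (6) and (7) therefore hold with equality up to vanishing errors. Writing $e_t=\sum_k\pi_k\rho_k(v_{t-1,k},q_{t,k})$, we conclude that
$$q_t\ge\bar q,\qquad e_t\le\bar\epsilon+o_P(1),\qquad\begin{cases}q_t=\bar q&\text{if }\lambda=0,\\ e_t\ge\bar\epsilon-o_P(1)&\text{if }\lambda>0.\end{cases}\tag{8}$$

### Step 4. Gates can follow any plan

Fix a plan $(q,v)$ and $\eta\in(0,\alpha)$. Give the policy a head start: let $(q^\eta,e^\eta)=(\mathbf 1,0)$ before time $\eta$, and $(q^\eta,e^\eta)(\tau)=(q,e)(\tau-\eta)$ afterwards. Take $(\bar q,\bar\epsilon)$ to be the block averages of these functions. They converge to $(q^\eta,e^\eta)$ in $L^1$.

Let $\tilde v$ be a limiting variance path of this policy. Theorem 2, equality in (6), and $q_t\ge\bar q$ give
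$$\tilde v(\tau)\le S\Big(\Big(\pi_k\int_0^\tau Q_k(\tilde v_k(s),q^\eta_k(s),\tilde v_k(\tau))\,ds\Big)_k\Big).$$

We claim that $\tilde v(\tau+\eta)<v(\tau)$ in every coordinate for all $\tau\le\alpha-\eta$. Otherwise, let $\tau$ be the first time at which this fails. Put $\tilde w=\tilde v(\tau+\eta)$ and
$$\Lambda_k(w)=\pi_k\int_0^\tau Q_k(v_k(s),q_k(s),w_k)\,ds.$$
This $\Lambda$ is admissible; let $w^*$ be the fixed point of $S\circ\Lambda$. The head start contributes a strictly positive vector $a$, and $Q_k$ is nonincreasing in its first argument. Hence
$$\tilde w\le S(a+\Lambda(\tilde w))<S(\Lambda(\tilde w)).$$
Lemma A2 gives $\tilde w\le w^*$, and with (1) it gives $w^*\le v(\tau)$. Thus $\tilde w<S(\Lambda(\tilde w))\le w^*\le v(\tau)$, a contradiction.

By the claim and Lemma A1(d), the scheduled rates are already nearly safe: $\sum_k\pi_k\rho_k(v_{t-1,k},\bar q_k)$ exceeds $\bar\epsilon$ by $o_P(1)$ on average over $t$. Now (8) and the strict monotonicity of $\rho_k$, which is uniform by compactness, give $|q_t-\bar q|\to0$ on average. Therefore
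$$\limsup\mathbb EN_T/d\le n(\alpha)+\eta.$$

For a safe plan, every block has $\bar\epsilon\le\epsilon$. For a feasible random plan drawn at time zero, every block has $\mathbb E\bar\epsilon\le\epsilon$, and the cost bound can be averaged because costs are bounded. Proposition 3 gives the required safety in each case. Finally, let the plan approach the infimum and let $\eta\to0$, both slowly enough as $d\to\infty$. This proves part 2 of Theorem 1. ∎

## D Extended analysis of active acquisition

### D.1 Proof of Theorem 4

By Lemma A1(d), $q_\epsilon$ is continuous and nondecreasing, and $Q(u,q,w)/q$ is nonincreasing in both $u$ and $q$. Hence $\ell$ is continuous, positive, and nonincreasing in $u$.

Fix $w_0$ in the range of $S$ with $q_\epsilon(w_0)>0$. On bounded Borel functions on $[w_0,V]$, define
$$(\mathcal Tf)(w)=\frac1{\ell(w,w)}\Big[S^{-1}(w)-\int_w^Vf(u)\,d_u\ell(u,w)\Big].$$
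The measure $-d_u\ell(u,w)$ is nonnegative, with mass $\ell(w,w)-\ell(V,w)$. So $\mathcal T$ preserves order and contracts the supremum norm by the factor $\max_w[1-\ell(V,w)/\ell(w,w)]<1$. Its fixed point is the solution $\nu$ of (2), and $f\ge\mathcal Tf$ implies $f\ge\nu$.

**Cost of reaching a variance level.** Take a safe plan, and let $f(u)$ be its cost when $v$ first reaches $u$. Safety means $q\ge q_\epsilon(v)$, so $Q(v,q,w)\le q\,\ell(v,w)$ wherever $q_\epsilon(v)>0$. If $w=v(\tau)$ has $q_\epsilon(w)>0$, then (1) and integration by parts give
$$S^{-1}(w)\le\int_0^\tau\ell(v(s),w)\,dn(s)=\ell(w,w)\,n(\tau)-\int_0^\tau n(s)\,d_s\ell(v(s),w).$$
The measure $d_s\ell(v(s),w)$ gives no mass to the countably many intervals on which $v$ is constant. Elsewhere, $n(s)=f(v(s))$. Its image under $v$ is $-d_u\ell(u,w)$. Therefore
$$n(\tau)\ge(\mathcal Tf)(v(\tau)).\tag{9}$$
At first hitting times this says $f\ge\mathcal Tf$, so $f\ge\nu$.

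For the plain gate, (8) gives $q_t=q_\epsilon(v_{t-1})+o_P(1)$ outside audits. Any limit, with variance $v^g$ and cost $n^g$, is thus a safe plan with rate $q_\epsilon(v^g)$ and with equality in (1). Then (9) is an equality at all such $\tau$. Consequently $f=\nu$, and $n^g=\nu(v^g)$ whenever $q_\epsilon(v^g)>0$.

**Comparison in time.** Suppose that a safe plan has $n(\tau)<n^g(\tau)$. We claim that $q_\epsilon(v(\tau))\ge q_\epsilon(v^g(\tau))$. If not, then $q_\epsilon(v^g(\tau))>0$ and $v(\tau)<v^g(\tau)$. The plan has already passed the level $v^g(\tau)$, so $n(\tau)\ge\nu(v^g(\tau))=n^g(\tau)$, a contradiction.

The Lipschitz function $n^g-n$ thus starts at zero and has nonpositive derivative almost everywhere on the set where it is positive. Hence $n^g\le n$ everywhere. Applied to two limits of the gate, this shows that $n^g$ is a single deterministic function $n^\circ$. Step 2 of Appendix C transfers the inequality to all strongly safe policies. ∎

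### D.2 Proof of Proposition 5

Both examples use a *learnable scenario* with $B=1$ and covariance equal to $1/d$ times a rank-$d$ projection. Here $V=1$ and $S(r)=1/(1+r)$. Its initial error is $e_0=\Phi(-1/\sqrt2)<1/4$.

Suppose this scenario has probability at least $1/2$. Escalating everything for unit time, and then stopping, is a plan of cost at most one with
$$v(\tau)=\big(1+\tfrac12j_1(1)\min(\tau,1)\big)^{-1}$$
in this scenario. Its final error $e_1=\rho(v(1),0)$ is less than $e_0$ by the strict Jensen inequality. We also use two bounds: $\rho_k(u,q)\ge\rho_k(u,0)-q/2$, and, in the learnable scenario, $1-v(\tau)\le\int_0^\tau q$ for every plan.

**Part 1.** Let $\pi=(1/2,1/2)$, with scenario 2 learnable. In scenario 1, let $B=0$ and let $C_1$ be $V_1/d$ times a rank-$d$ projection orthogonal to $C_2$. Choose $V_1\le1/8$ with $0<\sqrt{V_1}<e_0-e_1$, and set $\epsilon=1/4+e_1/2$. The plan above, with $v_1\equiv V_1$, is safe. So $n_{\rm str}\le1$.

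If the plain gate has $\lambda>1/2$, Chebyshev's inequality and Step 1 of Appendix C bound its risk by $V_1+e_0/2+o_P(1)$. Since $V_1+e_0/2<\epsilon$, (8) shows that this event has vanishing probability.

When $\lambda\le1/2$, scenario 2 is escalated only if $|\tilde M|\le1/\sqrt2$. Every limit therefore has $q_2\le12(1-v_2)$, again by Chebyshev's inequality. Grönwall's inequality gives $v_2\equiv1$. Since $\rho_1(v_1,0)\ge1/2-\sqrt{V_1}$, safety forces
$$\sum_k\pi_kq_k\ge e_0-e_1-\sqrt{V_1}>0$$
at almost every time.

**Part 2.** Use the learnable scenario alone, with $\epsilon=e_0-\delta$ and $\alpha=1/\delta$ for small $\delta$. Follow the plan above with probability $\delta/(e_0-e_1)$, and otherwise never query. This gives $n_{\rm mar}\le\delta/(e_0-e_1)$.

A plan of total cost $n$ has $1-v\le n$, and therefore
$$\rho(v,0)\ge e_0-P(M(v)<0)\ge e_0-\exp(-1/(2n)).$$
If a safe plan had $n<1/(2\log(2/\delta))$, it would need $q\ge\delta$ almost everywhere. Then $n\ge1$, a contradiction. Thus $n_{\rm str}\ge1/(2\log(2/\delta))$, and the ratio diverges as $\delta\to0$. ∎

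## E Extended analysis of halfspaces

We prove Theorem 6. Here $o(1)$ refers to $\epsilon\to0$. Put $L=\log(1/\epsilon)$, $I=\int j$, and $\omega(u)=\sqrt{(1+u)/(V-u)}$. With $\omega=\omega(u)$, the band $|M(u)|\le\beta\sqrt{1+u}$ has rate and risk
$$q=2\Phi(\beta\omega)-1,\qquad\rho=2\omega\int_\beta^\infty\Phi(-z)\varphi(\omega z)\,dz\le\frac\omega\pi e^{-\beta^2/2}.\tag{10}$$

### Step 1. Full supervision

For $w\le u$,
$$Q(u,1,w)=J(0,V,w)=\frac{\omega(w)}{1+w}\int j(z)\varphi(\omega(w)z)\,dz.$$
Let $v^*(\tau)$ solve $w=V/(1+\tau J(0,V,w))$. It is continuous and nonincreasing, by the contraction in Lemma A2. When $1\ll w\ll V$, this equation reads $\tau/V=(1+o(1))/(I\varphi(0)\omega(w))$. Since $\epsilon^2V\to\infty$, monotonicity lets us invert it:
$$\omega(v^*(V\sigma))=\frac{1+o(1)}{I\varphi(0)\,\sigma}\qquad\text{uniformly for }L\le\sigma\le1/\epsilon.\tag{11}$$
This agrees with the passive learning curve of Opper and Haussler (1991).

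### Step 2. Lower bound

Every plan has $v\ge v^*$, by (1) and Lemma A2. For a feasible random plan, monotonicity and convexity of $\rho$ give
$$\rho(v^*(\tau),\mathbb Eq(\tau))\le\mathbb E\,e(\tau)\le\epsilon.$$
Hence $\mathbb Eq(\tau)\ge q_\epsilon(v^*(\tau))$ almost everywhere.

Let $\tau=V\sigma$ with $L\le\sigma\le1/(\epsilon L)$. By (11), $\omega=O(1/L)$ and $\omega/\epsilon\to\infty$. From (10), $\rho\ge2\omega\,\Phi(-\beta-1)\varphi(\omega(\beta+1))$. So safety requires $\beta\ge(1-o(1))\sqrt{2\log(1/(\epsilon\sigma))}$. At this value of $\beta$ we have $\beta\omega\to0$, and the rate is $(2+o(1))\beta/(I\sigma)$. Therefore
$$\frac{n_{\rm str}}V\ge\frac{n_{\rm mar}}V\ge(1-o(1))\frac2I\int_L^{1/(\epsilon L)}\sqrt{2\log\frac1{\epsilon\sigma}}\,\frac{d\sigma}\sigma=(c_*-o(1))L^{3/2}.$$

### Step 3. A band of constant width retains almost all information

Couple $M(w)=M(u)+\sqrt{u-w}\,Z'$. Then $Q(u,q,w)/Q(u,1,w)$ is the probability of the band under the law tilted by $j_w(M(w))$.

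The Gaussian density of $M(w)$ decreases in $|M(w)|$. So its tilted second moment is at most $(1+w)\int z^2j(z)\,dz/I$. Given $M(w)$, the variable $M(u)$ has mean at most $|M(w)|$ in absolute value and variance at most $u-w$. Its tilted second moment is thus $O(1+u)$.

By Chebyshev's inequality, for each $\eta\in(0,1/2]$ there is a constant $\beta_0$, depending only on $\eta$, such that
$$\beta\ge\beta_0\quad\Longrightarrow\quad Q(u,q,w)\ge(1-\eta)J(0,V,w)\quad\text{for all }w\le u.\tag{12}$$

### Step 4. Upper bound

Put $\sigma=(1-\eta)\tau/V$ and $v(\tau)=v^*(V\min(\sigma,1/\epsilon))$. Escalate everything while $\sigma\le L$. For $L<\sigma\le1/\epsilon$, escalate the band with
$$\beta=\beta_0+\sqrt{2\log(1/(\epsilon\sigma))}.$$
After that, escalate nothing. By (12), this is a plan.

Since $j\ge4\varphi^2$, we have $\pi I\varphi(0)\ge\sqrt2$. So (11) gives $\omega/\pi\le1/\sigma$ on $[L,1/\epsilon]$ for small $\epsilon$. By (10), the risk is at most $\epsilon$ on this range, and also after escalation stops. The cost satisfies
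$$\frac{n(\alpha)}V\le\frac1{1-\eta}\Big[L+(1+o(1))\frac2I\int_L^{1/\epsilon}\beta\,\frac{d\sigma}\sigma\Big]=\frac{c_*+o(1)}{1-\eta}L^{3/2}.$$
Letting $\eta\to0$ matches the lower bound.

Finally, take $\eta=1/2$ and $\beta=\beta_0$ in the same construction. This plan reaches the same final variance, and hence error at most $\epsilon$, at cost $O(VL)$. Step 4 of Appendix C implements it as a policy. ∎
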